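# Parametric Bandits: The Case of an Arbitrary Compact Parameter Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $\tilde O(\sqrt T)$ regret bound of Filippi, Cappé, Garivier and Szepesvári for generalized linear bandits is stated for any closed parameter set. The link is assumed to be Lipschitz, with a slope bounded below at the arguments that the model can produce. We determine what these hypotheses allow. In every fixed dimension $d\ge2$, with features and parameters in the unit ball, the minimax regret over the worst such model is $T^{(d+3)/(d+5)+o(1)}$. The lower bound uses a finite parameter set and a known non-monotone link, in a model that depends on $T$. It does not affect connected parameter sets, nor the logistic and exponential links. The upper bound needs no knowledge of the link, so the same exponent is minimax for Lipschitz single-index bandits on worst-case fixed arm sets. Both bounds come from a sharp exponent for separated point–hyperplane pairs, which extends recent planar results to all dimensions.

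**Keywords:** multi-armed bandit, generalized linear models, single-index models, lower bounds, incidence geometry.

## 1 Introduction

An agent facing $K$ unrelated arms for $T\ge K$ rounds must accept a worst-case regret of order $\sqrt{KT}$ [3]. Parametric models aim to remove this dependence on $K$. In linear bandits [4], arm $a$ has a known feature vector $m_a\in\mathbb R^d$ and mean reward $m_a'\theta_*$, where the prime denotes transposition. Filippi et al. [1] replaced this mean by $\mu(m_a'\theta_*)$ for a known link $\mu$. They bound the regret of their algorithm, GLM-UCB, by $d^2/\Delta$, where $\Delta$ is the gap, and by $d\sqrt T$. Both bounds hold up to logarithms and powers of the ratio between the largest and smallest slopes of $\mu$. Much later work concerns this ratio [5, 6].

Another feature of [1] has attracted less notice. The parameter set $\Theta$ may be any closed set, and the slope of $\mu$ is bounded below only at the points $m_a'\theta$ with $\theta\in\Theta$. If $\Theta$ is disconnected, the link is free to flatten or to decrease between these points. In this article we find the best regret exponent that is possible at this level of generality.

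The question is closely tied to *single-index bandits*, where the link is only assumed to be Lipschitz. When the features are random and suitably regular, the optimal regret is of order $T^{2/3}$ [11, 12]. On the Euclidean ball, monotone and related links are studied in [10]. For an arbitrary fixed arm set, the best bounds we know of are polynomially far apart. Lipschitz bandit algorithms [7] give $\tilde O(T^{(d+1)/(d+2)})$. The spherical cap examples of [8, 9], tuned for fixed $d$, give $\Omega(T^{(d+1)/(d+3)})$, and an unknown link forces $\Omega(T^{2/3})$ already on a line.

Our first contribution is the exact exponent for both problems. For fixed $d\ge 2$, with features and parameters in the unit ball, it is
$$\frac{d+3}{d+5}.$$
In the plane, for instance, it is $5/7$, which lies strictly between $2/3$ and $3/4$. We also find the exponent of $1/\Delta$ when a lower bound $\Delta$ on the gap is known, and the effect of the number of connected components of $\Theta$.

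Our second contribution is the geometric theorem behind these results. Take points in the unit ball and a hyperplane through each, so that every hyperplane stays at distance at least $\varepsilon$ from all the other points. The largest possible number of points is $\varepsilon^{-(d+1)/2+o(1)}$. The planar case is not ours. Its upper bound is due to Cohen, Pohoata and Zakharov [13], and its lower bound to Pohoata [16], after [14, 15]. To our knowledge, the case $d\ge3$ and the connection with bandits are new. Our proof covers all $d\ge 2$.

Section 2 introduces the bandit model and the geometric problem. Section 3 describes an algorithm and compares it with earlier approaches. Section 4 states the bounds, and Section 5 constructs the hard examples. The remaining proofs are in Appendix A.

## 2 Generalized Linear Bandits, Separated Flags

A *model* consists of a finite arm set $\mathsf A$, features $m_a\in\mathbb R^d$, a closed set $\Theta\subset\mathbb R^d$ and a link $\mu:\mathbb R\to\mathbb R$. At time $t$ the agent chooses $A_t\in\mathsf A$, possibly at random, and receives a reward $R_t$ with
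$$\mathbb E[R_t\mid \text{past},A_t]=\mu(m_{A_t}'\theta_*),\tag{1}$$
where $\theta_*\in\Theta$ is unknown. We call the numbers $m_a'\theta$, for $a\in\mathsf A$ and $\theta\in\Theta$, the *indices* of the model. In all our lower bounds, the agent knows the model and the horizon.

The mean reward is constant on hyperplanes orthogonal to $\theta_*$. An arm close to such a hyperplane through the best arm is therefore nearly optimal, even if it is far from the best arm itself. This suggests the following definition. Let $N_d(\varepsilon)$ be the largest number of pairs $(p_i,H_i)$, where $p_i$ lies in the unit ball of $\mathbb R^d$ and $H_i$ is an affine hyperplane containing $p_i$, such that
$$\operatorname{dist}(p_j,H_i)\ge\varepsilon\qquad\text{for all }i\ne j.$$

We will work in coordinates. Put $n=d-1$. A *flag* is a triple $(x,y,\xi)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$. It represents the point $(x,y)$ and the hyperplane of slope $\xi$ through that point. In a family of flags, the height of the $j$-th point above the $i$-th hyperplane is
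$$D_{ij}=y_j-y_i-\xi_i'(x_j-x_i).\tag{2}$$
The family is *$\varepsilon$-separated* if $|D_{ij}|\ge\varepsilon$ for all $i\ne j$.

## 3 The Net-UCB Algorithm

The algorithm selects a subset of the arms that approximates every one-dimensional projection of the arm set. It then treats the selected arms as unrelated.

**Algorithm 1** Net-UCB

1. **Input:** features $\{m_a\}_{a\in\mathsf A}$ in the unit ball and a precision $\varepsilon\in(0,1]$.
2. Choose a maximal set $\mathsf A_0\subset\mathsf A$ whose features are more than $\varepsilon/4$ apart. Choose a maximal set $\mathsf U$ of unit vectors that are more than $\varepsilon/4$ apart.
3. Say that $b\in\mathsf A_0$ *covers* $(a,u)\in\mathsf A_0\times\mathsf U$ if $|u'(m_a-m_b)|\le\varepsilon/4$. Starting from $\mathsf S=\emptyset$, repeatedly add to $\mathsf S$ an arm that covers the most uncovered pairs, until all pairs are covered.
4. Run UCB1 [2] on $\mathsf S$, giving it a Bernoulli variable of mean $R_t$ as feedback.

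For every $a\in\mathsf A$ and every $u$ in the unit ball, the selected set satisfies
$$\min_{b\in\mathsf S}|u'(m_a-m_b)|\le\varepsilon.\tag{3}$$
Indeed, we may assume $\|u\|=1$. Replacing $a$ by a neighbor in $\mathsf A_0$ costs $\varepsilon/4$, replacing $u$ by a neighbor in $\mathsf U$ costs $\varepsilon/2$, and the covering costs $\varepsilon/4$.

### 3.1 Discussion

**Relation to GLM-UCB.** The proof of Proposition 1 in [1] bounds the slope of $\mu$ along the segment from the estimate to $\theta_*$. This step is valid if $\Theta$ is connected, because the indices of each arm then form an interval. It is also valid for the logistic and exponential links, whose slope on an interval is smallest at an endpoint. Our examples show that some such hypothesis is necessary for any algorithm.

**Increasing links.** The exposition in [1] has increasing links in mind, although its numbered assumptions do not impose this. For an increasing link it suffices to approximate the convex hull of the features, which takes $O(\varepsilon^{-(d-1)/2})$ arms [19]. The regret exponent is then $(d+1)/(d+3)$, and Section 5.3 shows that it is attained under the assumptions of [1]. So monotonicity does not restore the rate $\sqrt T$, and dropping it has the same effect as adding two dimensions.

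**Number of arms.** The set $\mathsf A_0$ used by Lipschitz bandit algorithms may have order $\varepsilon^{-d}$ elements. We will show that $|\mathsf S|\le\varepsilon^{-(d+1)/2-o(1)}$, whatever the size of $\mathsf A$.

## 4 Theoretical analysis

We state the regret bounds first, and then the geometric estimate on which they rest. Throughout, $d\ge2$ is fixed.

### 4.1 Regret Bounds

Let $\mu^*=\max_a\mu(m_a'\theta_*)$ and
$$\mathrm{Regret}_T=\sum_{t=1}^T\big(\mu^*-\mu(m_{A_t}'\theta_*)\big).$$
Let $\Delta(\theta_*)$ be the smallest positive value of $\mu^*-\mu(m_a'\theta_*)$. We use the assumptions of [1] at unit scale. We also bound $\Theta$, since dilating $\Theta$ has the same effect as raising the Lipschitz constant.

**Assumption 1.** *The link is $C^1$ and $k_\mu$-Lipschitz with $k_\mu\le1$. The infimum $c_\mu$ of $\dot\mu$ over the indices is positive.*

**Assumption 2.** *The features and the set $\Theta$ lie in the Euclidean unit ball.*

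**Assumption 3.** *The rewards lie in $[0,1]$ and satisfy (1).*

Call a model *well conditioned* if these assumptions hold with $k_\mu=c_\mu=1$, and if some $d$ arms satisfy $\sum_{l=1}^d m_{a_l}m_{a_l}'\succeq I/(16d^4)$. For such models, all constants in the bounds of [1] can be taken to depend on $d$ alone.

**Theorem 1** (Problem Dependent Bounds). *For $0<\eta<1$ there are $\Delta_0,C>0$, depending only on $d$ and $\eta$, such that the following hold for $0<\Delta\le\Delta_0$.*

*(a) For every integer $N$ with $8\le N\le\Delta^{-(d+1)/2+\eta}$, there is a well-conditioned model with Bernoulli rewards, $|\Theta|=N$ and $\Delta(\theta)=\Delta$ on $\Theta$, in which for every $T$ and every policy some $\theta_*\in\Theta$ gives*
$$\mathbb P\Big(\mathrm{Regret}_T\ge\min\Big\{\frac{T\Delta}2,\frac N{256\,\Delta}\Big\}\Big)\ge\frac12.$$

*(b) Under Assumptions 1–3, if $\Delta(\theta_*)\ge\Delta$, then Net-UCB with $\varepsilon=\Delta/2$ satisfies, for $T\ge2$,*
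$$\mathbb E\,\mathrm{Regret}_T\le C\,\Delta^{-(d+3)/2-\eta}\log T.$$

Thus the factor $1/\Delta$ in Theorem 1 of [1] must be replaced by $\Delta^{-(d+3)/2+o(1)}$.

**Theorem 2** (Problem Independent Bounds). *Let $0<\eta<1$, and let $T$ be large enough in terms of $d$ and $\eta$.*

*(a) There is a well-conditioned model with Bernoulli rewards and finite $\Theta$, in which for every policy some $\theta_*\in\Theta$ gives*
$$\mathbb P\Big(\mathrm{Regret}_T\ge T^{\frac{d+3}{d+5}-\eta}\Big)\ge\frac12.$$

*(b) Under Assumptions 1–3, Net-UCB with $\varepsilon=T^{-2/(d+5)}$ satisfies*
$$\mathbb E\,\mathrm{Regret}_T\le T^{\frac{d+3}{d+5}+\eta}.$$

The only property of the link used in the two upper bounds is that it is 1-Lipschitz. Hence $(d+3)/(d+5)$ is also the minimax exponent for Lipschitz single-index bandits over worst-case arm sets and links, whether or not the link is revealed to the agent.

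The next result interpolates between this rate and $\sqrt T$.

**Theorem 3** (Number of Components). *Fix $\nu>0$. Over well-conditioned models in which $\Theta$ has at most $T^\nu$ connected components, the supremum of the minimax expected regret is*
$$T^{\min\left\{\frac{1+\nu}2,\ \frac{d+3}{d+5}\right\}+o(1)}\qquad(T\to\infty).$$

### 4.2 The Number of Separated Pairs

**Theorem 4.** *For every $d\ge2$, we have $N_d(\varepsilon)=\varepsilon^{-(d+1)/2+o(1)}$ as $\varepsilon\to0$.*

The lower bound is proved in Section 5.1. The upper bound takes three ideas from [13]:

- The numbers of near-incidences at two scales are compared by Fourier analysis. This is the high–low method of Roth and of Guth, Solomon and Wang [17].
- Points and slopes are magnified by two separate factors.
- There are many coarse incidences when position and slope are nearly independent.

We combine these ideas through a random walk on the two magnification factors, which replaces the analysis of branching functions in [13]. Each step of the walk loses the mutual information between position and slope. A martingale argument shows that the walk spreads out too much to accumulate a significant loss.

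## 5 Examples

### 5.1 Flags from Reversed Digits

As in [15, 16], we stack many vertical translates of one curved configuration. In place of the number fields of [16], we use digit expansions and strict convexity, in the manner of Behrend [18]. The slope at a point is obtained by reversing the digits of its position.

**Proposition 1.** *For every $\eta>0$ and all small enough $\varepsilon$, there is an $\varepsilon$-separated family of at least $\varepsilon^{-(d+1)/2+\eta}$ flags with all coordinates in $[0,1)$.*

*Proof.* Take integers $k\ge1$ and $M\ge2$, and let $B=8nkM^2$. Consider arrays $X=(X_1,\dots,X_k)$ with $X_l\in\{0,\dots,M-1\}^n$, and integers $0\le g<B^k$. To the pair $(X,g)$ associate the flag
$$x=\sum_{l=1}^kX_lB^{-l},\qquad \xi=\sum_{l=1}^kX_lB^{-(k+1-l)},\qquad y=gB^{-k}+\tfrac12\|X\|^2B^{-k-1}.$$
All its coordinates lie in $[0,1)$.

Let flags $i\ne j$ come from $(X,g)$ and $(X+U,\bar g)$. By (2),
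$$B^{k+1}D_{ij}=B(\bar g-g)+\tfrac12\|U\|^2-\sum_{l>s}X_l'U_sB^{l-s}-\sum_{l<s}X_l'U_sB^{l-s},$$
because the terms with $l=s$ cancel the cross term of $\frac12\|X+U\|^2$. The first sum is a multiple of $B$. The second has absolute value at most $2nkM^2/B=1/4$.

If $U\ne0$, then $\frac12\le\frac12\|U\|^2\le B/16$, so $B^{k+1}D_{ij}$ is at distance at least $1/4$ from $B\mathbb Z$. If $U=0$, it is a nonzero multiple of $B$. The family is therefore $B^{-k-1}/4$-separated. Its size is
$$M^{nk}B^k=(8nk)^{-nk/2}B^{k(d+1)/2}.$$

Choose the largest $M$ with $B^{-k-1}/4\ge\varepsilon$. The size is then at least $c_{d,k}\,\varepsilon^{-\frac{d+1}2\cdot\frac k{k+1}}$. Taking $k$ large in terms of $d$ and $\eta$ completes the proof. □

Dividing the points by $\sqrt d$ puts them in the unit ball and leaves point–hyperplane distances of at least $\varepsilon/d$. This proves the lower bound in Theorem 4.

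### 5.2 From Flags to Bandits

**Proposition 2.** *Suppose that $\varepsilon=8d^3\Delta\le1$ and that there are $N$ flags with coordinates in $[0,1]$ forming an $\varepsilon$-separated family. Then there is a well-conditioned model with $N+d$ arms and $\Theta=\{\theta_1,\dots,\theta_N\}$ such that, under $\theta_i$, arm $i$ has mean $1/2+\Delta$ and all other arms have mean $1/2$.*

*Proof.* Let $\gamma_i=d+y_i-\xi_i'x_i\in[1,d+1]$ and $z_0=1/(2d^2)$. The vectors
$$m_j=\frac{(x_j,\;y_j+d)}{2d},\qquad\theta_i=\frac{(-\xi_i,\;1)}{d\gamma_i}$$
lie in the unit ball and satisfy
$$m_j'\theta_i=z_0(1+D_{ij}/\gamma_i).\tag{4}$$
This index equals $z_0$ if $i=j$. Otherwise it differs from $z_0$ by at least $z_0\varepsilon/(2d)=2\Delta$.

Add $d$ arms whose features are the coordinate vectors multiplied by $z_0/2$. Their design matrix is $I/(16d^4)$, and their indices are at most $z_0/2\le z_0-2\Delta$.

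The function $f(z)=\frac12+(\Delta-\frac12|z-z_0|)_+$ takes the required values at all indices, and its secant slopes lie in $[-\frac12,\frac12]$. Between two consecutive indices, choose a continuous function $\dot\mu$ with values in $[-1,1]$, equal to $1$ at both ends, whose average is the secant slope of $f$. Set $\dot\mu=1$ beyond the extreme indices. Integrating gives a link that agrees with $f$ at every index and has $k_\mu=c_\mu=1$. □

### 5.3 Increasing Links

For comparison, we adapt the familiar cap example [8, 9] to Assumption 1.

**Proposition 3.** *For all large $T$ there is a well-conditioned model with a strictly increasing link in which every policy has, for some $\theta_*$, regret at least $c_dT^{(d+1)/(d+3)}$ with probability at least $1/2$.*

*Proof.* Let $\Delta=T^{-2/(d+3)}$ and $\varepsilon=8d^3\Delta$. Take the tangent flags of the concave function $x\mapsto\frac1n\sum_l(x_l-x_l^2/2)$ over a grid of mesh $\sqrt{2n\varepsilon}$ in $[0,1]^n$. There are $N\ge(2n\varepsilon)^{-n/2}$ of them, and $D_{ij}=-\|x_i-x_j\|^2/(2n)\le-\varepsilon$ for $i\neq j$.

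In the model of Proposition 2, all indices are now at most $z_0$, by (4). Replace $f(z)$ by $f(z)+(z-z_0)/(100T)$. Its secant slopes between indices lie in $(0,1)$, so $\dot\mu$ can be chosen positive.

This change does not decrease any gap, and it moves the law of the history by at most $1/50$ in total variation. By Lemma 4 below, the regret is at least $\min\{T\Delta/2,N/(256\Delta)\}$ with probability at least $0.55$. □

## 6 Conclusions

In fixed dimension and at unit scale, the hypotheses of [1] give a regret independent of the number of arms, but with exponent $(d+3)/(d+5)$. The exponent $1/2$ requires a further hypothesis, such as connectedness of $\Theta$. Our argument gives very weak control of the $o(1)$ terms, and Net-UCB is meant to establish the exponent rather than to be practical. Two questions remain open: the true subpolynomial factor in $N_d(\varepsilon)$, and the exponent for links with a bounded second derivative.

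## A Supplementary material: Proofs

Sections A.1 and A.2 contain the tools for the upper bound in Theorem 4, which is proved in Section A.3. Section A.4 deduces the regret bounds. Unless stated otherwise, $C$ denotes a constant that depends only on $d$ and may change from line to line. Floors of vectors are taken coordinatewise.

### A.1 Counting incidences at two scales

Consider $N$ flags with coordinates in $[0,1)$. Write $\tau_i=y_i-\xi_i'x_i\in(-n,1)$ for the intercepts, so that $D_{ij}=y_j-\tau_i-\xi_i'x_j$.

For a power of two $\Omega\ge1$, let $P(\Omega)$ be the largest number of flags sharing a value of $\lfloor\Omega(x,y)\rfloor$. Let $L(\Omega)$ be the largest number sharing a value of $\lfloor\Omega(\xi,\tau)\rfloor$. For powers of two $\Omega\le\Omega_1$,
$$P(\Omega_1)\le P(\Omega)\le(\Omega_1/\Omega)^dP(\Omega_1),\tag{5}$$
and the same holds for $L$. Put $F(\lambda)=\sum_{i,j}e^{\mathrm i\lambda D_{ij}}$.

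**Lemma 1.** *For every power of two $\Omega\ge1$,*
$$\int_{\Omega\le|\lambda|\le2\Omega}|F(\lambda)|\,d\lambda\le CN\,\Omega^{(d+1)/2}\sqrt{P(\Omega)L(\Omega)}.$$

*Proof.* Let $u_j=\lfloor\Omega x_j\rfloor/\Omega$ and $v_i=\lfloor\Omega\xi_i\rfloor/\Omega$. Then $\xi_i'x_j=v_i'u_j+\alpha_i'\beta_j/\Omega$, where
$$\alpha_i=(v_i,\ \Omega(\xi_i-v_i)),\qquad\beta_j=(\Omega(x_j-u_j),\ x_j)$$
belong to $[0,1]^{2n}$. Using multi-indices $k\in\mathbb N^{2n}$, expand
$$e^{-\mathrm i\lambda\alpha_i'\beta_j/\Omega}=\sum_k\frac{(-\mathrm i\lambda/\Omega)^{|k|}}{k!}\alpha_i^k\beta_j^k.$$
Since $\sum_k2^{|k|}/k!=e^{4n}$, it suffices to prove the bound, uniformly in $k$, for
$$F_k(\lambda)=\sum_{u,v}A_v(\lambda)B_u(\lambda)e^{-\mathrm i\lambda v'u},$$
where $A_v(\lambda)=\sum_{i:v_i=v}\alpha_i^ke^{-\mathrm i\lambda\tau_i}$ and $B_u(\lambda)=\sum_{j:u_j=u}\beta_j^ke^{\mathrm i\lambda y_j}$.

The large sieve inequality [20] states that if the reals $\phi_l$ are $\sigma$-separated modulo one, then the matrix $(e^{2\pi\mathrm i\phi_ls})_{l,\ 0\le s<\Omega}$ has squared operator norm at most $\Omega+1/\sigma$. Apply it with $\phi_l=-\lambda l/(2\pi\Omega^2)$ for $0\le l<\Omega$. These numbers lie in an interval of length less than $1/2$ and are $1/(2\pi\Omega)$-separated, so the squared norm is at most $8\Omega$.

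The matrix $(e^{-\mathrm i\lambda v'u})_{v,u}$ is the $n$-th tensor power of this one. Hence
$$|F_k(\lambda)|\le(8\Omega)^{n/2}\|A(\lambda)\|_2\,\|B(\lambda)\|_2.$$

Bounding the indicator of $[-2\Omega,2\Omega]$ by $e^2e^{-\lambda^2/(2\Omega^2)}$ gives
$$\int_{|\lambda|\le2\Omega}\|B(\lambda)\|_2^2\,d\lambda\le C\Omega\sum_{j,l:\,u_j=u_l}e^{-\Omega^2(y_j-y_l)^2/2}\le C\Omega NP(\Omega).$$
In the same way, the integral of $\|A(\lambda)\|_2^2$ is at most $C\Omega NL(\Omega)$. The Cauchy–Schwarz inequality finishes the proof, since $n/2+1=(d+1)/2$. □

**Lemma 2.** *Let $q\ge2$ be a power of two, and let $1\le h\le\ell$ be integers. Suppose the flags are $q^{-\ell}$-separated. Let $I$ be the mutual information, in base $q$, between $\lfloor q^h(x,y)\rfloor$ and $\lfloor q^h\xi\rfloor$ for a uniformly chosen flag. Then*
$$Nq^{-I}\le Cq^{(d-1)/2}\sum_{s=1}^{\ell}q^{-(h-s)_+}\Psi_s,\qquad\text{where }\ \Psi_s=q^{s(d+1)/2}\sqrt{P(q^s)L(q^s)}.$$

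*Proof.* Fix a smooth function $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and vanishes outside $(-1,1)$. Define
$$J(w)=\frac1w\sum_{i,j}\varphi(D_{ij}/w)=\frac1{2\pi}\int\hat\varphi(w\lambda)F(\lambda)\,d\lambda.$$
We compare $w_0=4dq^{-h}$ with $w_1=q^{-\ell}$. By separation, $J(w_1)=Nq^\ell\le N\Psi_\ell$.

*The coarse scale.* For a uniform flag, let $U=\lfloor q^h(x,y)\rfloor$ and $V=\lfloor q^h(\xi,\tau)\rfloor$. The last coordinate of $V$ takes at most $dq^h$ values, so the mutual information of $U$ and $V$ is at most $I+h+\log_qd$. By Jensen's inequality, the product of their marginal laws gives the support of their joint law a mass
$$\mathbb E\,\frac{p_U(U)p_V(V)}{p_{UV}(U,V)}\ge\frac{q^{-I-h}}d.$$
Thus, for at least $N^2q^{-I-h}/d$ pairs $(i,j)$, some flag $l$ satisfies $U_l=U_j$ and $V_l=V_i$. For these pairs,
$$|D_{ij}|=|D_{ij}-D_{ll}|\le(2+2n)q^{-h}=w_0/2.$$
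It follows that $J(w_0)\ge N^2q^{-I}/(4d^2)$.

*The difference between the scales.* Since $\hat\varphi$ is a Schwartz function and $w_1\le w_0$,
$$|\hat\varphi(w_0\lambda)-\hat\varphi(w_1\lambda)|\le C\min\{q^{-h}|\lambda|,\ 1,\ (q^\ell/|\lambda|)^{d+1}\}.$$
Split the integral for $J(w_0)-J(w_1)$ into the range $|\lambda|\le1$ and the dyadic shells $\Omega\le|\lambda|\le2\Omega$. Lemma 1 and (5) give the following bounds.

- The range $|\lambda|\le1$ contributes at most $Cq^{-h}N^2\le CNq^{-h}q^{(d-1)/2}\Psi_1$. Here we used $N\le q^dP(q)$ and $N\le dq^dL(q)$.
- A shell with $q^{s-1}\le\Omega<q^s$, where $1\le s\le\ell$, contributes at most $CNq^{-(h-s)_+}(q^s/\Omega)^{(d-1)/2}\Psi_s$.
- A shell with $\Omega\ge q^\ell$ contributes at most $CN(q^\ell/\Omega)^{(d+1)/2}\Psi_\ell$.

Summing the geometric series and dividing by $N$ proves the lemma. □

### A.2 A random walk estimate

For $p=(a,b)\in\mathbb N^2$, write $|p|=a+b$. Let $r>h\ge1$ be integers and let $\mathcal T=\{p:|p|\le r-h\}$. Suppose that each $p\in\mathcal T$ is assigned an integer $s(p)$ with $1\le s(p)\le r-|p|$.

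Consider the walk that starts at $0$ and moves from $p$ to $p+s(p)e_1$ or to $p+s(p)e_2$ with equal probabilities, until it leaves $\mathcal T$. Let $\pi(p)$ be the probability that it visits $p$.

**Lemma 3.** *Whatever the step lengths, $\sum_{p\in\mathcal T}\pi(p)^2\le4r/\log r$.*

*Proof.* The sum is the expected number of points of $\mathcal T$ visited by both of two independent copies of the walk. Run the copies in turns, always moving the one with the smaller $|p|$, with ties going to the first, until both have left $\mathcal T$. Since $|p|$ increases strictly along each path, a point of $\mathcal T$ that both copies visit is occupied by both at the start of some turn.

Let $Z$ be the value of $a-b$ for the first copy minus its value for the second. In a turn with step length $s$, it changes by $\pm s$ with equal conditional probabilities. The step lengths sum to at most $2r$, so $|Z|\le2r$. It suffices to bound the expected number $G$ of turns that start with $Z=0$.

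Let $\chi(z)=|z|\log(2er/|z|)$, with $\chi(0)=0$. On $[0,2r]$ this function increases from $0$ to $2r$. A turn that starts at $Z=0$ increases $\chi(Z)$ by at least $\chi(1)\ge\log r$.

Now let $0<s\le z$ and $v=s/z$. The inequality $\log(1+w)\le w$ gives
$$\frac{\chi(z+s)+\chi(z-s)}2-\chi(z)=-\frac z2\big[(1+v)\log(1+v)+(1-v)\log(1-v)\big]\ge-zv^2\ge-s.$$
If $0<z<s$, exchanging the roles of $z$ and $s$ shows that the left side is at least $\chi(s)-z-\chi(z)\ge-s$. Negative $z$ is symmetric.

Summing the expected increments over all turns gives $2r\ge G\log r-2r$. □

### A.3 Proof of the upper bound in Theorem 4

Fix integers $r>h\ge d$, and let $q$ be a power of two that is large in terms of $d$ and $r$. We first bound the size $N$ of a $q^{-r}$-separated family $\mathcal X$ of flags with coordinates in $[-1,1]$.

**Cells.** Write $[x]_a=q^{-a}\lfloor q^ax\rfloor$. For $p=(a,b)\in\mathbb N^2$, partition the flags into *$p$-cells* according to the label
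$$Q_p=\Big([x]_a,\ [\xi]_b,\ \big\lfloor q^{a+b}(y-[\xi]_b'x)\big\rfloor\Big).$$
Note that $Q_{(a+1,b)}$ determines $Q_{(a,b)}$. Within a $p$-cell, use the coordinates
$$\tilde x=q^a(x-[x]_a),\qquad\tilde\xi=q^b(\xi-[\xi]_b),\qquad\tilde y=q^{a+b}(y-[\xi]_b'x)\bmod1,$$
which lie in $[0,1)$, and put $\tilde\tau=\tilde y-\tilde\xi'\tilde x$. These coordinates have three properties.

(i) They multiply each $D_{ij}$ by $q^{|p|}$. A rescaled cell is therefore $q^{-(r-|p|)}$-separated. For $|p|\le r$ it has at most $(dq^{r-|p|})^d$ flags, because no two of its points lie in the same half-open cube of side $q^{-(r-|p|)}/d$.

(ii) Within the cell, $\lfloor q^s(\tilde x,\tilde y)\rfloor$ and $Q_{p+se_1}$ determine each other. So do $\lfloor q^s\tilde\xi\rfloor$ and $[\xi]_{b+s}$.

(iii) Flags of the cell that share a value of $\lfloor q^s(\tilde\xi,\tilde\tau)\rfloor$ lie in at most $d+1$ of the $(p+se_2)$-cells. Indeed, they share $[x]_a$ and $[\xi]_{b+s}$, and on these flags
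$$q^{a+b+s}(y-[\xi]_{b+s}'x)=\text{constant}+q^s\tilde\tau+q^s(\tilde\xi-[\tilde\xi]_s)'\tilde x$$
varies in an interval of length $d$.

There are at most $C$ cells for $p=0$, so (i) gives $N\le Cq^{dr}$.

**Equalizing the cell sizes.** Classify the flags by the sizes of their $p$-cells, for all $|p|\le r$, each rounded down to a power of two. There are at most $\Lambda=(1+\log_2N)^{(r+1)^2}$ classes. For fixed $r$, this is bounded by a polynomial in $\log q$.

Let $\mathcal Y$ be a largest class, and let $M_p$ be its rounded cell sizes. Then $|\mathcal Y|\ge N/\Lambda$. Every $p$-cell that meets $\mathcal Y$ contains between $M_p$ and $2M_p$ flags of $\mathcal X$, so there are at most $N/M_p$ such cells.

Put $u(p)=\log_qM_p$. We have $N\le C\Lambda M_0$. Together with (i), this gives, for large $q$,
$$u(0)\ge\log_qN-1,\qquad u(p)\le dh\quad\text{when }r-h<|p|\le r.\tag{6}$$

**The information budget.** Choose a flag uniformly from $\mathcal Y$, and let $\mathrm H$ denote entropy in base $q$. For $p=(a,b)\in\mathcal T$, define
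$$I(p)=\mathrm H\big([\xi]_{b+h}\mid Q_{(a,b)}\big)-\mathrm H\big([\xi]_{b+h}\mid Q_{(a+h,b)}\big).$$
For fixed $b$, the first entropy lies in $[0,nh]$ and is nonincreasing in $a$. Hence $0\le I(p)\le nh$, and telescoping gives $\sum_aI(a,b)\le nh^2$. There are at most $r$ values of $b$, so
$$\sum_{p\in\mathcal T}I(p)^2\le n^2h^3r.\tag{7}$$

**One step.** Fix $p\in\mathcal T$. For a $p$-cell $Q$ that meets $\mathcal Y$, let $N_Q=|Q\cap\mathcal Y|$. Let $I_Q$ be the mutual information in Lemma 2 for the rescaled family $Q\cap\mathcal Y$.

If $Q$ is the cell of the random flag, then (ii) gives $\mathbb EI_Q=I(p)$. Jensen's inequality gives
$$\mathbb E\log_q\frac{M_p}{N_Q}\le\log_q\frac{M_p\cdot(N/M_p)}{|\mathcal Y|}\le\log_q\Lambda.$$
Some cell therefore satisfies $N_Qq^{-I_Q}\ge M_pq^{-I(p)}/\Lambda$.

Apply Lemma 2 to the rescaled family $Q\cap\mathcal Y$ in this cell, with $\ell=r-|p|$. By (ii) and (iii), $P(q^s)\le2M_{p+se_1}$ and $L(q^s)\le2(d+1)M_{p+se_2}$. So there is an integer $s=s(p)\in[1,r-|p|]$ with
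$$M_pq^{-I(p)}\le C\Lambda r\,q^{(d-1)/2}\cdot q^{s(d+1)/2-(h-s)_+}\sqrt{M_{p+se_1}M_{p+se_2}}.$$
For large $q$ we have $C\Lambda r\,q^{(d-1)/2}\le q^d$. Also $d-(h-s)_+\le ds/h$, because $h\ge d$. Taking logarithms yields
$$u(p)\le\frac{u(p+se_1)+u(p+se_2)}2+\Big(\frac{d+1}2+\frac dh\Big)s+I(p).\tag{8}$$

**Iteration.** Run the walk of Section A.2 with these step lengths. Its steps sum to at most $r$, and it ends at a point with $r-h<|p|\le r$. By Lemma 3, (7) and the Cauchy–Schwarz inequality,
$$\sum_{p\in\mathcal T}\pi(p)I(p)\le\frac{2nh^{3/2}r}{\sqrt{\log r}}.$$
Summing (8) along the walk, taking expectations and using (6), we obtain
$$\frac{\log_qN}r\le\frac{d+1}2+\frac dh+\frac{2nh^{3/2}}{\sqrt{\log r}}+\frac{dh+1}r.$$
Given $\eta>0$, choose first $h$ and then $r$ so that the right side is at most $(d+1)/2+\eta$. For small $\varepsilon$, let $q$ be the smallest power of two with $q^{-r}\le\varepsilon$. Every $\varepsilon$-separated family of flags with coordinates in $[-1,1]$ then has at most $(2^r/\varepsilon)^{(d+1)/2+\eta}$ members.

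Finally, take pairs $(p_i,H_i)$ as in the definition of $N_d(\varepsilon)$. For at least a fraction $1/d$ of them, the same coordinate of the normal vector is largest in absolute value. Using that coordinate as $y$ turns these pairs into flags with coordinates in $[-1,1]$, and $|D_{ij}|\ge\operatorname{dist}(p_j,H_i)$. Therefore $N_d(\varepsilon)\le C_{d,\eta}\,\varepsilon^{-(d+1)/2-\eta}$. □

### A.4 Proof of the Regret Bounds

The following lemma is the standard testing argument of [3].

**Lemma 4.** *Let $N\ge8$ and $0<\Delta\le1/4$. In problem $i\le N$, let arm $i$ be Bernoulli with mean $1/2+\Delta$, and let all other arms be Bernoulli with mean $1/2$. Put $T_0=\min\{T,\lfloor N/(64\Delta^2)\rfloor\}$. For every policy there is an $i$ such that, with probability at least $0.57$ in problem $i$, arm $i$ is played at most $T_0/2$ times in the first $T_0$ rounds. On this event, $\mathrm{Regret}_T\ge\min\{T\Delta/2,N/(256\Delta)\}$.*

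*Proof.* Let $\mathbb P_0$ be the law of the first $T_0$ rounds when all means are $1/2$. Under $\mathbb P_0$, some arm $i\le N$ is played at most $T_0/N$ times in expectation. It is thus played more than $T_0/2$ times with probability at most $1/4$.

By the chain rule, $\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le4\Delta^2T_0/N\le1/16$. Pinsker's inequality bounds the total variation distance by $1/\sqrt{32}<0.18$. For the last claim, the regret on the event is at least $T_0\Delta/2$, and $\lfloor z\rfloor\ge z/2$ for $z\ge1$. □

**Proposition 4.** *Under Assumptions 1–3, Net-UCB satisfies*
$$|\mathsf S|\le1+4d\,N_d(\varepsilon/4)\log(9/\varepsilon),$$
*and $\mathsf S$ contains an arm of mean at least $\mu^*-\varepsilon$.*

*Proof.* The second claim follows from (3) with $u=\theta_*$, since $\mu$ is 1-Lipschitz.

For the first, put $N=N_d(\varepsilon/4)$ and let $W$ be the set of uncovered pairs at some stage. Join two elements of $W$ by an edge if the arm of one covers the other, and let $E$ be the number of edges. To a pair $(a,u)$ associate the point $m_a$ and the hyperplane through it with normal $u$. This shows that an independent set has at most $N$ elements.

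Turán's theorem now gives $|W|+2E\ge|W|^2/N$. Each pair is covered by its own arm. So there are at least $|W|+E\ge|W|^2/(2N)$ ordered pairs $(w_1,w_2)\in W^2$ in which the arm of $w_1$ covers $w_2$. Some arm therefore covers at least a fraction $1/(2N)$ of $W$.

Initially $|W|\le(9/\varepsilon)^{2d}$, by a volume comparison. The bound on $|\mathsf S|$ follows. □

The randomized feedback in Algorithm 1 makes UCB1 face an ordinary Bernoulli bandit. By the proof of Theorem 1 in [2], an arm whose mean is $g>0$ below the best mean in $\mathsf S$ is played, in expectation, at most
$$8g^{-2}\log T+5\tag{9}$$
times.

#### A.4.1 Proof of Theorem 1

For (a), apply Proposition 1 with $\eta/2$ and $\varepsilon=8d^3\Delta$. For small $\Delta$ it provides at least $N$ flags. Keep $N$ of them, and apply Proposition 2 and Lemma 4.

For (b), Proposition 4 shows that $\mathsf S$ contains an optimal arm, because $\varepsilon<\Delta(\theta_*)$. By (9), the expected regret is at most $|\mathsf S|(8\Delta^{-1}\log T+5)$. Theorem 4 and Proposition 4 give $|\mathsf S|\le C_{d,\eta}\Delta^{-(d+1)/2-\eta}$. □

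#### A.4.2 Proof of Theorem 2

For (a), use Theorem 1(a) with $\Delta=T^{-2/(d+5)}$ and $N=\lfloor\Delta^{-(d+1)/2+\eta}\rfloor$. The resulting lower bound is at least $T^{(d+3-2\eta)/(d+5)}/512$, which exceeds the stated one for large $T$.

For (b), treat separately the arms of $\mathsf S$ that are within $\varepsilon$ of the best mean in $\mathsf S$. Proposition 4 and (9) give
$$\mathbb E\,\mathrm{Regret}_T\le2T\varepsilon+|\mathsf S|\,(8\varepsilon^{-1}\log T+5).$$
Since $|\mathsf S|\le\varepsilon^{-(d+1)/2-o(1)}$ and $\varepsilon=T^{-2/(d+5)}$, this is at most $T^{(d+3)/(d+5)+o(1)}$. □

#### A.4.3 Proof of Theorem 3

*Lower bound.* If $\nu<(d+1)/(d+5)$, take $N=\lfloor T^\nu\rfloor$ and $\Delta=T^{(\nu-1)/2}$. These satisfy the conditions of Theorem 1(a) for small $\eta$ and large $T$, and give regret of order $T^{(1+\nu)/2}$. Larger values of $\nu$ follow by monotonicity.

*Upper bound.* By Theorem 2(b), it suffices to obtain expected regret $C\sqrt{NT}\log^{3/2}T$ when $\Theta$ has $N\le T$ components. We combine optimistic algorithms in a standard way, in the spirit of [21].

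Keep one copy of GLM-UCB for each component, with confidence parameter $1/T$. Each copy has its own data and receives Bernoulli feedback as in Algorithm 1. We may regard the runs of the copies as generated in advance, independently and for $T$ rounds each. In a copy's own round $t$, let $U_t$ be the upper confidence value of its proposed arm, truncated above at $1$. Set $U_t=1$ during initialization.

The analysis in [1] applies to the copy whose component contains $\theta_*$, since that component is connected (Section 3.1). Propositions 1 and 3 of [1], a union bound and the Cauchy–Schwarz inequality give the following. With probability at least $1-1/T$, that copy satisfies, for all $t\le T$,
$$U_t\ge\mu^*,\qquad\sum_{s\le t}\big(U_s-\mu(m_{A_s}'\theta_*)\big)\le\Gamma\sqrt t,\qquad\text{where }\Gamma=C\log^{3/2}T.$$
By Azuma's inequality, with probability at least $1-1/T$, the noise in the first $t$ feedback values of every copy sums to at most $\Gamma\sqrt t$ in absolute value, for all $t\le T$.

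In each round, follow the surviving copy with the largest current value $U$, or play arbitrarily if none survives. Discard a copy once, after $t$ of its rounds, its values $U_s$ exceed its feedback by more than $2\Gamma\sqrt t$ in total.

On the two events above, the correct copy is never discarded, so every value that is followed is at least $\mu^*$. A copy used $t$ times then contributes at most $1+3\Gamma\sqrt t$ to the regret. Summing over the copies gives
$$\mathbb E\,\mathrm{Regret}_T\le N+3\Gamma\sqrt{NT}+2.\qquad\square$$
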